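# The Transmission Cost of Optimal Actuation: An Inverse-Cube Lower Bound and Nonmonotonicity for Every Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends commands, with success probability $\mu$, to an actuator that harvests an energy unit with probability $\lambda$ per slot and stores at most $B_m$ units. Nikkhah, Ephremides and Pappas found numerically that minimizing the age of actuation (AoA) in this system saves transmissions, and that for $B_m=1$ the transmission rate can be nonmonotone in $\lambda$. We determine how far the savings can go. The rate of the AoA-optimal policy has order $\min\{1,\lambda/\mu\}+B_m^{-3}$, uniformly in all parameters. For every policy, the transmission rate plus the excess average AoA is at least of this order. For fixed $\mu$ and $B_m$, as $\lambda\to0$, we obtain the exact trade-off between these two quantities. We also prove that, for every $\mu$ and every finite battery, the rate of the optimal policy falls and rises infinitely often as a function of $\lambda$.

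## I. Introduction

An update sent to an actuator is useful only if the actuator has the energy to act on it. The AoA, which is the time since the last completed action, accounts for this requirement. The age of information (AoI) does not. In the model of [1], the AoI is minimized by transmitting in every slot, whereas the AoA-optimal (AoA-Opt.) policy often stays silent.

It is natural to ask how few transmissions the AoA-Opt. policy needs. At most $\lambda$ actuations occur per slot, and each takes $1/\mu$ attempts on average. This suggests a rate of about $\lambda/\mu$, in agreement with the large-battery experiments of [1] for $\mu=1$. However, energy can be spent in the slot in which it arrives. The optimal policy therefore also transmits to an *empty* battery. We show that these transmissions dominate when energy is scarce.

### A. Related Work

*1) Randomized Policies:* Earlier analyses of the AoA, such as [2], use state-independent transmissions. There the transmission rate is a parameter of the model.

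*2) Dynamic Policies:* The closest work is [1]. It proves an age-threshold structure and computes the AoA of always-transmit. Its findings on the optimal transmission rate are numerical.

For an energy-harvesting *source* with Poisson arrivals, monotone threshold policies are optimal [3], [4]. An adaptive policy comes within $O((\log B_m/B_m)^2)$ of the infinite-battery age [5]. In those models every transmission consumes energy, so the transmission rate cannot exceed the harvesting rate.

We use several standard tools: vanishing discount [6], midpoint rounding from discrete convex analysis [7], and likelihood-ratio derivatives. Our auxiliary $B_m^{-2}$ estimate is an analogue of the square-root law of Berry and Gallager [8].

### B. Contribution

- We prove that the AoA-Opt. transmission rate has order $\min\{1,\lambda/\mu\}+B_m^{-3}$. The same order bounds the rate plus the excess AoA of every policy from below (Theorem 1).
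- When $\lambda/\mu\to0$, we show that the optimal rate is asymptotic to $\lambda/\mu$ exactly when $B_m^3\lambda/\mu\to\infty$ (Corollary 1).
- For fixed $\mu,B_m$ and $\lambda\to0$, we find the exact AoA cost of reducing the rate by a given fraction (Theorem 2).
- We show that the nonmonotonicity observed in [1] for $B_m=1$ occurs infinitely often for every finite capacity (Theorem 3).

## II. System Model

### A. System Dynamics

We use the model of [1], without the age truncation introduced there for computation. Let $0<\lambda<1$, $0<\mu\le1$ and $m=B_m\ge1$. Write
$$\bar\lambda=1-\lambda,\qquad w=\mu\lambda,\qquad x=\mu\bar\lambda,\qquad \varepsilon=\lambda/\mu .$$

The state $s(k)=(A(k),B(k))\in\{1,2,\dots\}\times\{0,\dots,m\}$ consists of the AoA and the battery level. In slot $k$, the transmitter first chooses $d(k)\in\{0,1\}$. Then $M(k)\sim\mathrm{Bernoulli}(\mu)$ and $\Lambda(k)\sim\mathrm{Bernoulli}(\lambda)$ are drawn, independently of each other and of the past.

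From state $(a,b)$, an actuation occurs if $dM=1$ and $b+\Lambda\ge1$, and the next state is $(1,b+\Lambda-1)$. Otherwise the next state is $(a+1,\min\{b+\Lambda,m\})$. A policy may use all past values of $M$ and $\Lambda$, and independent randomness.

### B. Considered Metrics

Let $\bar A^\pi$ and $\bar D^\pi$ be the upper limits of the expected time averages of $A(k)$ and $d(k)$. Put $\bar A^*=\bar A_m^*=\inf_\pi\bar A^\pi$, and call $\bar A^\pi-\bar A^*$ the *excess* of $\pi$. The always-transmit formula [1, Theorem 3] gives
$$\bar A^*\le 1/\mu+1/\lambda-1.\tag{1}$$

A *threshold policy* transmits in $(a,b)$ exactly when $a\ge\tau_b$. Here $\tau_1,\dots,\tau_m$ are finite and $\tau_0=\infty$ is allowed. Such a policy regenerates at $(1,0)$, and the return time has an exponential tail.

Let $X$ denote the gap between successive actuations, $N$ the number of energy arrivals in the gap, and $L$ the level left at its end. Let $\rho$ be the actuation rate and $q$ the probability of an empty battery. In steady state,
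$$\bar A^\pi=\frac{\mathbb E[X(X+1)]}{2\,\mathbb EX},\qquad \rho=\frac1{\mathbb EX}\le\lambda .\tag{2}$$
For $a\ge2$, state $(a,0)$ is entered only from $(a-1,0)$, with probability $\bar\lambda$ under either action. Also, $\mu\bar D^\pi=\rho+x\Pr\{B=0,d=1\}$. Hence
$$\Pr\{(a,0)\}=q\lambda\bar\lambda^{a-1},\qquad \bar D^\pi=\frac\rho\mu+q\bar\lambda^{\tau_0}.\tag{3}$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## III. AoA Optimization with a Transmission Price

### A. MDP Characterization

We attach a price $\nu\ge0$ to each transmission. For a function $h$ on the states, put $v_j=h(1,j)$, $g(a,0)=0$, and
$$g(a,j)=h(a+1,\min\{j,m\})-v_{j-1},\qquad 1\le j\le m+1.$$
Thus $g(a,j)$ is the gain from actuating when $j$ units are available. The gain from transmitting is
$$G(a,b)=x\,g(a,b)+w\,g(a,b+1).$$
The Bellman equation reads
$$\gamma_\nu+h(a,b)=a+\bar\lambda h(a+1,b)+\lambda h(a+1,\min\{b+1,m\})-(G(a,b)-\nu)^+.\tag{4}$$

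**Lemma 1.** Equation (4) has a solution $h\ge0$ that grows at most linearly, is nondecreasing in $a$, and is nonincreasing in $b$. The policy $\pi_\nu$ that transmits exactly when $G>\nu$ is a threshold policy. It attains $\gamma_\nu=\min_\pi(\bar A^\pi+\nu\bar D^\pi)$. If $X$ is the time to the next actuation under $\pi_\nu$, then
$$1/\mu\le\mathbb E_{(a+1,b)}X\le h(a+1,b)-h(a,b)\le\mathbb E_{(a,b)}X.\tag{5}$$

*Proof.* See Appendix A. ∎

The AoA-Opt. policy is $\pi_0$, which breaks ties toward silence as in [1]. We denote its transmission rate by $\bar D^*$. Averaging (4) with $\nu=0$ under the stationary law of any threshold policy gives
$$\bar A^\pi-\bar A^*=\mathbb E^\pi[G^+-dG].\tag{6}$$
We call the nonnegative quantity $G^+-dG$ the *residual*.

### B. Structural Properties

**Lemma 2.** There is an absolute constant $K$ such that, for $\varepsilon\le1/8$ and $0\le\nu\le1/(8\lambda)$:

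1. $1/(2\lambda)\le\gamma_\nu\le2/\lambda$, and $0\le v_{j-1}-v_j\le K/\lambda^2$ for $1\le j\le m$;
2. $g(a,j)\ge(a-K/\lambda)/\mu$ for $a\ge K/\lambda$ and $1\le j\le m+1$;
3. $g(a,j)\le a/\mu$ for $1\le j\le m$;
4. all thresholds of $\pi_\nu$ lie in $[1/(4\lambda),(K+\nu+1)/\lambda]$.

*Proof.* See Appendix A. ∎

Put $\Delta_m=\lambda\bar A^*_m-(1+\lambda)/2$. The next two lemmas estimate the value of battery capacity.

**Lemma 3.** If $\varepsilon\le1/8$, then $c\,m^{-2}\le\Delta_m\le Cm^{-2}+\varepsilon^2$.

**Lemma 4.** If $\varepsilon\le1/8$, then $\Delta_m-\Delta_{m+1}\le C(m^{-3}+\varepsilon^2/m)$. If also $m\ge3$, then $\Delta_{m-2}-\Delta_m\ge c\,m^{-3}-\varepsilon^2/m$.

*Proofs.* See Appendix B. ∎

The following lemma ties this value to the probability of an empty battery.

**Lemma 5.** There is an absolute $\varepsilon_0\in(0,1/8]$ such that the following hold for $\varepsilon\le\varepsilon_0$ and every threshold policy $\pi$ with capacity $m$.

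1. $\lambda(\bar A^\pi-\bar A^*_{m+1})\ge cq$.
2. Suppose $\tau_b\le(K+2)/\lambda$ for all $b\ge1$. Then $q\ge c$ if $m\le2$, and $\lambda(\bar A^*_{m-2}-\bar A^\pi)\le Cq$ if $m\ge3$.

*Proof.* See Appendix C. ∎

## IV. Results

### A. The Order of the Transmission Rate

**Theorem 1.** Let $\Phi=\min\{1,\lambda/\mu\}+B_m^{-3}$. For all $\mu$, $\lambda$ and $B_m$:

1. Every policy satisfies $\bar D^\pi+(\bar A^\pi-\bar A^*)\ge c\,\Phi$.
2. The AoA-Opt. policy satisfies $c\,\Phi\le\bar D^*\le C\,\Phi$.
3. Let $\pi^{\rm s}$ be the AoA-Opt. policy modified to stay silent at an empty battery. If $\varepsilon=\lambda/\mu$ is below a sufficiently small absolute constant, then
$$\bar D^{\pi^{\rm s}}\le\lambda/\mu,\qquad \bar A^{\pi^{\rm s}}-\bar A^*\le\min\{1,\;C(B_m^{-3}+\varepsilon^2/B_m)\}.$$

**Corollary 1.** Along any sequence of parameters with $\lambda/\mu\to0$, we have $\mu\bar D^*/\lambda\to1$ if and only if $B_m^3\lambda/\mu\to\infty$.

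*Proofs.* See Appendix C. ∎

**Remark 1.** For fixed $\mu$ and $B_m$, the optimal policy keeps transmitting in a positive fraction of slots as $\lambda\to0$, although its actuation rate vanishes. Policy $\pi^{\rm s}$ reduces this rate by an unbounded factor and loses at most one slot of AoA. By part 1, no policy can make both the rate and the loss $o(B_m^{-3})$.

### B. The Exact Trade-off for Scarce Energy

**Theorem 2.** Fix $\mu$, $B_m$ and $\sigma\in(0,1]$. Then
$$\lim_{\lambda\to0}\frac{\inf\{\bar A^\pi-\bar A^*:\ \bar D^\pi\le\sigma\bar D^*\}}{\bar D^*}=1-\sigma+\sigma\ln\sigma .$$
The limit is approached by raising only the empty-battery threshold of the AoA-Opt. policy.

*Proof.* See Appendix E. ∎

The curve depends on neither the channel nor the capacity. For example, halving the rate costs about $0.153\,\bar D^*$ slots of AoA in this limit.

### C. Nonmonotonicity

**Theorem 3.** Fix $\mu$ and $B_m$. There are $\lambda_0>0$ and a set of breakpoints in $(0,\lambda_0)$, accumulating only at $0$, between which $\bar D^*$ is differentiable and
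$$\lambda\,\frac{d\bar D^*}{d\lambda}\le-\frac{\bar D^*}2 .$$
Consequently, the total decrease of $\bar D^*$ over $[\lambda,\lambda_0]$ is at least $cB_m^{-3}\ln(\lambda_0/\lambda)$. In every neighborhood of $0$, the rate has infinitely many upward jumps and unbounded variation.

*Proof.* See Appendix E. ∎

## V. Conclusion

Exact AoA optimality requires a transmission rate of order at least $B_m^{-3}$, however rarely energy arrives. Together with $\min\{1,\lambda/\mu\}$, this term determines the optimal rate up to an absolute factor. For a fixed channel and battery with scarce energy, the cost of transmitting less follows one explicit curve, and the optimal rate decreases in $\lambda$ between successive jumps. We have not optimized the constants in Theorem 1 or determined how $\lambda_0$ in Theorem 3 depends on $\mu$ and $B_m$.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

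Let $V_\alpha$ be the optimal $\alpha$-discounted cost. For each action and outcome $(M,\Lambda)$, the transition preserves the order "smaller age and larger level". Hence $V_\alpha$ is monotone, as in [1, Lemma 1], and $h_\alpha=V_\alpha-V_\alpha(1,m)\ge0$.

Transmitting only at a full battery reaches $(1,m)$ within any $m+1$ slots with probability at least $\lambda^{m+1}\mu$. Thus $h_\alpha(a,b)=O(a)$ uniformly in $\alpha$. Always-transmit shows that $(1-\alpha)V_\alpha(1,m)$ is bounded. Each state has finitely many successors, so a subsequential limit as $\alpha\uparrow1$ solves (4).

Iterating (4) gives, for every policy and bounded stopping time $T$,
$$h(s)\le\mathbb E_s\Big[\sum_{k=0}^{T-1}\big(A(k)+\nu d(k+1)-\gamma_\nu\big)+h(s(T))\Big],\tag{7}$$
with equality for $\pi_\nu$. Since $h\ge0$, the average cost of $\pi_\nu$ is at most $\gamma_\nu$. For any policy with finite average AoA, the bound $A(T)^2\le A(0)^2+2\sum_{k\le T}A(k)$ gives $\mathbb Eh(s(T))=o(T)$. Its average cost is therefore at least $\gamma_\nu$.

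By dominated convergence, (7) extends to stopping times with $\mathbb ET^2<\infty$. Equality at $T=\min\{X,n\}$, together with $h\ge0$, shows that $\mathbb EX^2<\infty$ under $\pi_\nu$.

Now start from either $(a,b)$ or $(a+1,b)$ and copy, until the next actuation, the decisions that $\pi_\nu$ makes from the other state. The costs differ by exactly $X$, which proves (5). The increments of $G(\cdot,b)$ are therefore at least $\lambda$ for $b=0$ and at least $1$ for $b\ge1$. So $\pi_\nu$ has finite thresholds.

Finally, (7) identifies $h(s)-h(1,0)$ as the least expected sum of $A+\nu d-\gamma_\nu$ before reaching $(1,0)$, over threshold policies. Thus $h$ is unique up to a constant, and $\pi_\nu$ is well defined. ∎

### B. Proof of Lemma 2

Write $\gamma=\gamma_\nu$. Its lower bound follows from (2), and its upper bound from (1).

For $j<m$, start at $(1,j-1)$, wait for two arrivals, and transmit until success. This leaves level at least $j$ and has $\mathbb EX^2\le C/\lambda^2$. By (7), $v_{j-1}-v_j\le C/\lambda^2$.

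For $j=m$, run $\pi_\nu$ from $(1,m)$. The sum in (7) up to the next actuation is at least $X^2/2-\gamma X\ge-\gamma^2/2$. The decision precedes the arrival, so the level left is $m$ with probability $\lambda$ and $m-1$ otherwise. Hence $\bar\lambda(v_{m-1}-v_m)\le\gamma^2/2$. This proves part 1.

Let $\delta=\max_j(v_{j-1}-v_j)$, and enlarge $K$ so that $\gamma+\lambda\delta\le K/\lambda$. From $(a+1,j)$ with $1\le j\le m$, we have $j-1\le L\le j-1+N$. Wald's identity gives $\mathbb EN=\lambda\mathbb EX$, so equality in (7) yields
$$g(a,j)\ge(a-\gamma-\lambda\delta)\,\mathbb EX .$$
Together with $\mathbb EX\ge1/\mu$ and $g(a,m+1)\ge g(a,m)$, this proves part 2.

Transmitting until success from $(a+1,j)$ gives
$$\mu g(a,j)\le a+\nu+1/\mu-\gamma\le a-1/(4\lambda),$$
which proves part 3. For $j=m$, this procedure leaves level $m$ with probability $\lambda$. The same bound therefore holds for $\mu g(a,m)+w(v_{m-1}-v_m)=G(a,m)$. Thus $G(a,b)\le0$ for all $b$ when $a\le1/(4\lambda)$. Part 2 gives $G(a,b)\ge\lambda a-K$ for $a\ge K/\lambda$. Part 4 follows. ∎

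## Appendix B: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

*Lower bound.* Under $\pi_0$, put $\xi=\lambda X$. By (2) and Lemma 2,
$$\Delta_m=\frac{\mathbb E(\xi-1)^2+\mathbb E\xi-1}{2\,\mathbb E\xi},\qquad 1\le\mathbb E\xi\le1+2\Delta_m\le4.\tag{8}$$

Any $n$ consecutive gaps contain at least $n-m$ arrivals. Their total length is thus at least the time $T$ needed to collect $n-m$ arrivals. The variable $Z=\lambda T-(n-m)$ is a sum of $n-m$ independent centered variables with variance $\bar\lambda\ge7/8$ and bounded fourth moment. Hölder's inequality gives
$$\mathbb EZ^+\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge c\sqrt{n-m}.$$
Take $n=Jm^2$, with $J$ a large absolute integer, so that $\mathbb EZ^+\ge2m$. Since $\sum_{i\le n}(\xi_i-1)\ge Z-m$, the Cauchy–Schwarz inequality gives
$$m^2\le\mathbb E\Big(\sum_{i\le n}(\xi_i-1)\Big)^2\le n^2\,\mathbb E(\xi-1)^2 .$$
Now (8) gives $\Delta_m\ge c/m^2$.

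*Upper bound.* The case $m=1$ follows from Lemma 2. For $m\ge2$, let $\kappa\ge4$ be an absolute constant chosen below. Solve
$$u'=-(u^2+\eta^2)/\kappa,\qquad u(0)=1,$$
with $\eta>0$ chosen so that $u(m-1)=-1/2$. This requires $m-1=\kappa\int_{-1/2}^1(u^2+\eta^2)^{-1}du$. Such an $\eta$ exists, and $\eta\le\pi\kappa/(m-1)$.

Set $u=-1/2$ beyond $m-1$, and let $\varphi'=-(1/2+u)$. Then $\varphi$ is nonincreasing, and it is constant beyond $m-1$. With $\psi=u^2+\eta^2$, we have $\varphi''\le\psi/\kappa$ and $|\psi'|\le2\psi/\kappa$ almost everywhere.

Consider the following policy. After an actuation that leaves level $b$, stay silent for $t_b=\lfloor(1+u(b))/\lambda\rfloor$ slots, and also until the battery is nonempty. Then transmit until success, which takes a geometric number $Y$ of slots with mean $1/\mu$.

We have $L\ge\min\{b+N,m\}-1$, so $\varphi(L)\le\varphi(b+N-1)$. Moreover, $N$ is at most $1$ plus the arrivals in the first $t_b$ and the last $Y$ slots. Since $\lambda t_b\le2$ and $\varepsilon\le1/8$, this gives $\mathbb Ee^N\le C$. The expected Taylor remainder of $\varphi$ at $b$ is therefore at most
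$$\frac{\psi(b)}{2\kappa}\,\mathbb E\big[(N-1)^2e^{2|N-1|/\kappa}\big]\le\frac{\psi(b)}5,$$
once $\kappa$ is large enough. Using $\mathbb EN=\mathbb E\xi$ and writing $u=u(b)$, we obtain
$$\mathbb E\Big[\frac{\xi^2-\xi}2+\varphi(L)-\varphi(b)\Big]\le\frac{\mathbb E(\xi-1-u)^2}{2}-\frac{3u^2}{10}+\frac{\eta^2}5 .\tag{9}$$

If $b\ge1$, then $0\le\xi-1-u\le\lambda Y$, so the first term on the right is at most $\varepsilon^2$. If $b=0$, then $u=1$ and $0\le\xi-2\le\lambda(F-t_0)^++\lambda Y$, where $F$ is the first arrival time. Minkowski's inequality gives
$$\mathbb E(\xi-2)^2\le\big(\sqrt{2e^{-15/8}}+\sqrt2/8\big)^2<0.54 .$$
In both cases the right side of (9) is at most $\varepsilon^2+\eta^2$.

Average (9) under a stationary law of $L$. The $\varphi$ terms cancel. Since (2) also holds for this policy, we obtain $\Delta_m\le\varepsilon^2+\eta^2$. ∎

### B. Proof of Lemma 4

We compare with a relaxed system whose decision may depend on the current arrival. An *$m$-schedule* is a possibly randomized counting process $S$, adapted to $(M(k),\Lambda(k))_{k\le t}$, such that $S(0)=0$, $S(t)-S(t-1)\in\{0,M(t)\}$, and
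$$S(t)-S(r)\le m+\sum_{r<k\le t}\Lambda(k)\qquad(0\le r<t).$$
Its age at time $t$ is $1+\#\{0\le r<t:S(r)=S(t)\}$. Let $\Gamma_m$ be the infimum of its average age, normalized in the same way as $\Delta_m$. We claim that
$$\Delta_{m+1}\le\Gamma_m\le\Delta_m,\qquad 2\Gamma_m\le\Gamma_{m-1}+\Gamma_{m+1}.\tag{10}$$

The actuations of any policy form an $m$-schedule, so $\Gamma_m\le\Delta_m$.

Conversely, run an $m$-schedule on the delayed arrivals $\Lambda(k-1)$, with $\Lambda(0)$ an auxiliary variable. Transmit exactly when the schedule would increase if $M(k)=1$. This decision uses only the past, and $S(t)-S(r)\le m+1+\sum_{r<k\le t}\Lambda(k)$. The deficit of an initially full battery at time $t$ is
$$\max_{r\le t}\Big[S(t)-S(r)-\sum_{r<k\le t}\Lambda(k)\Big].$$
Hence capacity $m+1$ supports every scheduled actuation, and $\Delta_{m+1}\le\Gamma_m$.

For convexity, take an $(m-1)$-schedule $S_1$ and an $(m+1)$-schedule $S_2$. Both $\lfloor(S_1+S_2)/2\rfloor$ and $\lceil(S_1+S_2)/2\rceil$ are $m$-schedules, because all constraints are integer bounds on increments. On a given interval, if $S_1+S_2$ increases by $0$, by $1$, or by at least $2$, then two, one, or none of the rounded processes stay constant. This never exceeds the number of original processes that stay constant. So the sum of ages does not increase. Choosing one rounded process by a fair coin completes the proof of (10).

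For $m\ge2$, put $j=\lceil m/2\rceil$. By (10) and Lemma 3,
$$\Delta_m-\Delta_{m+1}\le\Gamma_{m-1}-\Gamma_{m+1}\le2(\Gamma_{m-1}-\Gamma_m)\le\frac{2\Gamma_j}{m-j}\le C\Big(\frac1{m^3}+\frac{\varepsilon^2}m\Big).$$
The case $m=1$ is immediate. For $m\ge3$ and a large absolute integer $J$,
$$\Delta_{m-2}-\Delta_m\ge\Gamma_{m-2}-\Gamma_{m-1}\ge\frac{\Gamma_{m-1}-\Gamma_{Jm}}{Jm}\ge\frac{\Delta_m-\Delta_{Jm}}{Jm}\ge\frac c{m^3}-\frac{\varepsilon^2}m.\qquad∎$$

## Appendix C: Proofs of Lemma 5, Theorem 1 and Corollary 1

### A. Proof of Lemma 5

*Part 1.* Take $h,g,G$ for capacity $m+1$ and $\nu=0$. In the capacity-$m$ system, put $H(a,b)=h(a,b+1)$ and
$$R=a+\mathbb E[H(\text{next state})\mid a,b,d]-H(a,b)-\bar A^*_{m+1}.$$
The stationary mean of $R$ is $\bar A^\pi-\bar A^*_{m+1}$.

For $b\ge1$, the shifted dynamics are those of the larger system, so $R\ge0$. For $b=0$, we have $R=G(a,1)^+-d\,w\,g(a,2)$. By Lemma 2, this is at least $xg(a,1)\ge\bar\lambda(a-K/\lambda)$ when $a\ge K/\lambda$. Otherwise it is at least $-\lambda a\ge-K$. By (3),
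$$\bar A^\pi-\bar A^*_{m+1}\ge q\Big[\bar\lambda\sum_{a\ge1}\lambda\bar\lambda^{a-1}(a-K/\lambda)^+-K\Big]\ge q\Big(\frac c\lambda-K\Big).$$
Since $\lambda\le\varepsilon_0$, part 1 follows for small $\varepsilon_0$.

*Part 2.* Given the past, every gap has mean at most $C/\lambda$. From any level $j\ge1$, the next actuation precedes all arrivals with probability at least $c$. Hence $\Pr\{L=j-1\}\ge c\Pr\{L=j\}$, and
$$\rho\Pr\{L\le3\}\le C\rho\Pr\{L=0\}=C\lambda q.\tag{11}$$
Since $\rho\ge c\lambda$, this gives $q\ge c$ for $m\le2$.

For $m\ge3$, feed the same sequences $d,M,\Lambda$ to a second actuator of capacity $m-2$. Start both batteries full. By induction, the first level exceeds the second by $0$, $1$ or $2$. The second actuator can therefore miss the $n$th actuation of the first only if $L_n\le1$. There is no arrival between two consecutive misses, so three consecutive misses are impossible.

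The extra age accumulated during gap $n+1$ is thus at most $\mathbf 1\{L_n\le1\}(X_{n-1}+X_n)X_{n+1}$. Also, $L_n\le1$ implies $L_{n-2}\le3$. Conditioning at actuation $n-2$ and using (11) bounds the extra average age by $Cq/\lambda$. The second actuator is driven by a valid policy, so $\bar A^*_{m-2}\le\bar A^\pi+Cq/\lambda$. ∎

### B. Proof of Theorem 1

*Part 1.* We may assume that the excess is at most $1$. Then $\bar A^\pi\le1/\mu+1/\lambda$ by (1). With $n$ actuations in $T$ slots, the total age is at least $T^2/(2(n+1))$. Also, $\mathbb En\le\mu\sum_{k\le T}\mathbb Ed(k)$. Jensen's inequality gives
$$\bar D^\pi\ge\frac1{2\mu\bar A^\pi}\ge\frac14\min\{1,\varepsilon\}.\tag{12}$$
This suffices when $\varepsilon>\varepsilon_0$.

For $\varepsilon\le\varepsilon_0$, consider $\pi_1$. Its excess is at most $1$, so Lemmas 4 and 5 give $q^{\pi_1}\ge cm^{-3}-C\varepsilon$. By Lemma 2, its threshold satisfies $\bar\lambda^{\tau_0}\ge c$. For every policy $\pi$, we therefore have
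$$\bar D^\pi+\bar A^\pi-\bar A^*\ge\gamma_1-\bar A^*\ge\bar D^{\pi_1}\ge cm^{-3}-C\varepsilon .$$
Adding a sufficiently large multiple of (12) proves part 1.

*Part 2.* The lower bound is a case of part 1. The upper bound is trivial for $\varepsilon>\varepsilon_0$. Otherwise Lemmas 2, 4 and 5, applied to $\pi_0$, give
$$cm^{-3}-C\varepsilon^2/m\;\le\;\bar D^*-\rho/\mu=q\bar\lambda^{\tau_0}\;\le\; C(m^{-3}+\varepsilon^2/m).\tag{13}$$
Since $\rho/\mu\le\varepsilon$, part 2 follows.

*Part 3.* The rate bound follows from (3). Under $\pi^{\rm s}$, the residual is nonzero only at level $0$, where it equals $wg(a,1)^+\le\lambda a$. By (3) and (6), the excess is at most $q=q^{\pi^{\rm s}}\le1$. Lemma 5 then gives $cq\le\Delta_m-\Delta_{m+1}+\lambda q$. For $\varepsilon\le c/2$ the last term can be absorbed, and Lemma 4 completes the proof. ∎

### C. Proof of Corollary 1

By (8) and Lemma 3, $1-Cm^{-2}-2\varepsilon^2\le\rho/\lambda\le1$. If $\varepsilon m^3\to\infty$, then $m\to\infty$, and (13) gives $\bar D^*/\varepsilon\to1$.

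Otherwise, pass to a subsequence on which $\varepsilon m^3$ is bounded and $m$ is either constant or tends to infinity. In the first case, $\bar D^*/\varepsilon\to\infty$. In the second, (13) gives $\bar D^*/\varepsilon\ge1+c/(\varepsilon m^3)-o(1)$. ∎

## Appendix D: The Limit of Scarce Energy

In Appendices D and E, $m$ and $\mu$ are fixed and $\lambda\to0$. Constants may depend on all fixed quantities.

The *Poisson model* has capacity $m$, energy arrivals at rate $r$, and instantaneous error-free updates that use one unit each. The policy $\theta=(\theta_1,\dots,\theta_m)$ updates as soon as the level is some $b\ge1$ and the age is at least $\theta_b$. Let $\mathcal A(\theta)$ be its average age at $r=1$, and let $Q(\theta,r)$ be its probability of an empty battery.

We use the following published result [3, Theorems 2 and 3]. At $r=1$, the minimum average age $\ell$ over all online policies is attained by a vector $\theta^\circ$ with
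$$\theta_1^\circ\ge\dots\ge\theta^\circ_m=\ell.$$
As in (2), $\ell\ge1/2$.

**Lemma 6.** Suppose threshold policies satisfy $\lambda\tau_b\to\theta_b\in(0,\infty)$ for $b\ge1$, and $\liminf\lambda\tau_0\ge\theta_1$. Then, with derivatives taken at fixed thresholds,
$$\lambda\bar A^\pi\to\mathcal A(\theta),\qquad q\to Q(\theta,1),\qquad\lambda\partial_\lambda q\to\partial_rQ(\theta,1),\qquad\lambda\partial_\lambda\rho\to0 .$$
Moreover, $\partial_rQ(\theta^\circ,1)\le0$.

*Proof.* Scale time by $\lambda$. The arrivals converge to a unit-rate Poisson process, and the retransmission time vanishes. An arrival at level $0$ causes an actuation before scaled age $\theta_1$ with vanishing probability. Thus, from each starting level, $(\lambda X,N,L)$ converges in law to its Poisson counterpart. The tails of $\lambda X$ and $N$ are uniformly exponential, so moments also converge.

The arrival pattern in a gap has likelihood $\lambda^N\bar\lambda^{X-N}$. For $U=X$ or $U=\mathbf 1\{L=j\}$, this gives
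$$\lambda\partial_\lambda\mathbb EU=\mathbb E[U(N-\lambda X)]/\bar\lambda.$$
The Poisson formula is $r\partial_r\mathbb EU=\mathbb E[U(N-rX)]$, so the scaled derivatives converge too. Level $0$ is reachable from every level in the limiting chain. The stationary law of $L$ is therefore a smooth function of the transition matrix near the limit. The four limits now follow from (2) and $q=\Pr\{L=0\}/(\lambda\mathbb EX)$.

For the last claim, each excursion between visits to $L=0$ spends a mean time $1/r$ with an empty battery. So $1/Q$ is the expected number of arrivals in an excursion. These arrivals are the updates plus the overflows.

Couple each gap at rates $r<r'$ so that the second process starts at least as high and receives every arrival of the first. Count levels without the cap, setting $\theta^\circ_j=\theta^\circ_m$ for $j>m$. Suppose the second process updates at age $X'$ and level $j'$. Then $X'\ge\theta^\circ_{j'}$. The first process has level at most $j'$ up to age $X'$, and afterward it would update on reaching $j'$. Hence it updates at a level $j\le j'$.

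Both the level left, $\min\{j,m\}-1$, and the overflow, $(j-m)^+$, are therefore ordered. By induction over gaps, the second excursion contains at least as many arrivals. Thus $Q$ is nonincreasing in $r$. ∎

From now on, $\tau_b,h,g,G$ refer to $\pi_0$.

**Lemma 7.** Suppose threshold policies $\tau'$ have excess $o(1/\lambda)$, with $\tau'_b\ge1/(4\lambda)$ for all $b$ and $\tau'_b=O(1/\lambda)$ for $b\ge1$. Then $\lambda\tau_b'\to\theta_b^\circ$ for $b\ge1$, and $\liminf\lambda\tau_0'\ge\theta_1^\circ$. In particular, this holds for $\pi_\nu$ with any fixed $\nu\ge0$.

*Proof.* We first show that
$$\lambda(\tau_b'-\tau_b)\to0\quad(b\ge1),\qquad\liminf\lambda(\tau_0'-\tau_1)\ge0.\tag{14}$$

The descent argument used for (11) shows that $(1,0)$ has stationary probability at least $c\lambda$ under $\tau'$. From there, consider exactly $b$ arrivals in the first $\lfloor1/(8\lambda)\rfloor$ slots and none afterward. This shows that
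$$\Pr\{(a,b)\}\ge c\lambda\qquad\text{for } b\ge1,\quad 1/(4\lambda)\le a\le\tau_b'.$$

Fix $\eta>0$ and $b\ge1$. From level $b$ at ages up to $\tau_b-\eta/(2\lambda)$, policy $\pi_0$ has $\mathbb EX\ge c/\lambda$. Summing (5) gives
$$g(a,b)\le g(\tau_b-1,b)-c/\lambda^2\qquad\text{for }a\le\tau_b-\eta/\lambda.\tag{15}$$
Each way in which (14) could fail forces an excess of at least $c/\lambda$ in (6):

- If $\tau_b'\ge\tau_b+\eta/\lambda$, the residual is at least $a-\tau_b$ at every age $\tau_b\le a<\tau'_b$.
- If $\tau_b'\le\tau_b-\eta/\lambda$, then (15), the monotonicity of $g(\cdot,b+1)$, and $G(\tau_b-1,b)\le0$ give a residual of at least $c/\lambda^2$ at $(\tau'_b,b)$.
- If $\tau_0'\le\tau_1-2\eta/\lambda$, then (15) and Lemma 2 give a residual $-wg(a,1)\ge c/\lambda$ at $(a,0)$ for $\tau_0'\le a\le\tau_1-\eta/\lambda$. By (3), these states have total probability at least $c$.

This proves (14).

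Policy $\pi^{\rm s}$ has excess at most $1$. Applying Lemma 6 to it along subsequences gives $\liminf\lambda\bar A^*\ge\ell$. The policy with $\tau_0'=\infty$ and $\tau'_b=\lceil\theta_b^\circ/\lambda\rceil$ has $\lambda\bar A^\pi\to\ell$, so its excess is $o(1/\lambda)$. Applying (14) to it gives $\lambda\tau_b\to\theta_b^\circ$ for $b\ge1$. The general claim now follows from (14). Finally, $\pi_\nu$ has excess at most $\nu$ and satisfies Lemma 2. ∎

Put $Q^\circ=Q(\theta^\circ,1)$. Lemmas 3, 6 and 7 give
$$\bar D^*=Q^\circ e^{-\lambda\tau_0}+o(1),\qquad \theta_1^\circ\ge\ell=\lim\lambda\bar A^*>1/2.\tag{16}$$

**Lemma 8.** Uniformly in $a$, we have $G(a,0)^+=(1+o(1))\,\lambda(a-\tau_0)^++o(1)$.

*Proof.* From $(a,1)$ with $a\ge\tau_1$, an arrival precedes the first success with probability $O(\lambda)$. By Lemma 7 and the ordering of $\theta^\circ$, the additional wait is then $o(1/\lambda)$. So $\mathbb EX=1/\mu+o(1)$. By (5),
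$$G(a+1,0)-G(a,0)=\lambda(1+o(1))\qquad\text{uniformly for }a\ge\tau_1-1.\tag{17}$$

We next show that $G(\tau_1-1,0)\le o(1)$. Silence is optimal at $(\tau_1-1,1)$, so
$$xg(\tau_1-1,1)+wg(\tau_1-1,2)\le0.\tag{18}$$
If $m=1$, then $g(a,2)\ge g(a,1)$, and (18) gives $g(\tau_1-1,1)\le0$.

If $m\ge2$, then $G(\tau_2,2)>0$, and $g(\tau_2,3)\le C/\lambda^2$ by Lemma 2. Hence $g(\tau_2,2)\ge-C/\lambda$. The increments in (5) are $O(1/\lambda)$, and $\tau_2\le\tau_1+o(1/\lambda)$. It follows that $g(\tau_1-1,2)\ge-o(\lambda^{-2})$. Now (18) gives $g(\tau_1-1,1)\le o(1/\lambda)$, as required.

Put $a_0=\max\{\tau_0,\tau_1\}-1$. By Lemma 7, $\lambda(a_0-\tau_0)\to0$. Also, $G(a_0,0)=o(1)$. For $\tau_0\ge\tau_1$ this follows from (17) and the sign change at $\tau_0$. For $\tau_0<\tau_1$ it follows from $0<G(\tau_1-1,0)\le o(1)$. Monotonicity below $a_0$ and (17) above $a_0$ complete the proof. ∎

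## Appendix E: Proofs of Theorems 2 and 3

By Theorem 1, $\bar D^*$ is bounded away from zero, so additive $o(1)$ errors are also $o(\bar D^*)$.

### A. Proof of Theorem 2

The case $\sigma=1$ is immediate. Otherwise let $\nu=\ln(1/\sigma)$. By Lemmas 6 and 7, $q^{\pi_\nu}\to Q^\circ$.

At level $0$, the residual plus $\nu d$ is at least $\min\{G(a,0)^+,\nu\}$. At other levels it is nonnegative. By (3), (6), (16) and Lemma 8,
$$
\begin{aligned}
\gamma_\nu-\bar A^*&\ge q^{\pi_\nu}\sum_{a\ge1}\lambda\bar\lambda^{a-1}\min\{G(a,0)^+,\nu\}\\
&=\bar D^*\int_0^\infty e^{-t}\min\{t,\nu\}\,dt+o(1)=\bar D^*(1-\sigma)+o(1).
\end{aligned}
$$
Every policy with $\bar D^\pi\le\sigma\bar D^*$ therefore satisfies
$$\bar A^\pi-\bar A^*\ge\gamma_\nu-\bar A^*-\nu\sigma\bar D^*\ge\bar D^*(1-\sigma+\sigma\ln\sigma)-o(1).$$

For achievability, fix $\nu'>\nu$ and raise $\tau_0$ by $\lceil\nu'/\lambda\rceil$. By Lemma 6, the probability of an empty battery still tends to $Q^\circ$. By (3), the rate is $e^{-\nu'}\bar D^*+o(1)$, which is below $\sigma\bar D^*$ for small $\lambda$. By (6) and Lemma 8, the excess is
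$$\bar D^*\int_0^{\nu'}te^{-t}\,dt+o(1)=\bar D^*\big(1-(1+\nu')e^{-\nu'}\big)+o(1).$$
Letting $\nu'\downarrow\nu$ completes the proof. ∎

### B. Proof of Theorem 3

On a compact subinterval of $(0,\mu/8]$, Lemma 2 leaves finitely many candidate threshold vectors. For each candidate, the average AoA, the transmission rate and the relative costs are rational functions of $\lambda$.

By the uniqueness shown in Appendix A, a candidate is $\pi_0$ exactly when its own gain function is positive precisely in the states where it transmits. Beyond its largest threshold, that gain is affine and increasing in the age. So only finitely many rational inequalities are involved. It follows that $\pi_0$ is constant between finitely many breakpoints on the subinterval.

Between breakpoints, differentiate (3). Lemmas 6 and 7 give
$$\lambda\frac{d\bar D^*}{d\lambda}=\frac{\lambda\partial_\lambda\rho}{\mu}+\bar\lambda^{\tau_0}\lambda\partial_\lambda q-\frac{\lambda\tau_0}{\bar\lambda}\,q\bar\lambda^{\tau_0}\le-\theta_1^\circ\bar D^*+o(1).$$
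By (16), this is at most $-\bar D^*/2$ for all $\lambda$ below some $\lambda_0$.

Integrating, and using the lower bound of Theorem 1 with its absolute constant, gives a total decrease of at least $cB_m^{-3}\ln(\lambda_0/\lambda)$. This diverges as $\lambda\to0$. Since $0\le\bar D^*\le1$, infinitely many upward jumps must compensate for it. ∎
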